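\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}

\title{A short convergence analysis for finding\\ directional stationary points of DC programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le Thi, Huynh and Pham Dinh recently introduced an extension of the DC Algorithm that linearizes several smooth minorants of the second DC component at each iteration. They showed that its limit points are directionally stationary under a condition on these minorants. When the second component is a finite maximum of smooth functions, they also obtained convergence of the whole sequence from the \L ojasiewicz inequality.

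We give short, self-contained proofs of both results under weaker hypotheses. The first uses one convex function that, up to an additive constant, touches both DC components from below. The second shows that the distance to one limit point, plus a multiple of a power of the objective gap, is eventually nonincreasing. The convergence rates follow from the same estimates. We also show that the stationarity assertion of the second result needs a rule for choosing the minorants, which the original paper specifies in its text but omits from the theorem.
\end{abstract}

\noindent\textbf{Key words:} DC program, DCA, directional stationarity, \L ojasiewicz inequality.

\section{Introduction}

Many nonsmooth nonconvex optimization problems can be written as a Difference of Convex functions (DC) program
\[
(P)\qquad \alpha:=\inf\{f(x):=g(x)-h(x):\ x\in\R^n\},
\]
with $g,h:\R^n\to\R\cup\{+\infty\}$ proper, convex and lower semicontinuous. The basic method for $(P)$ is the DC Algorithm (DCA) of Pham Dinh and Le Thi \cite{PL,LP}, which repeatedly replaces $h$ by an affine minorant. It seeks a \emph{critical} point, where $g$ and $h$ have a common subgradient. Such a point can still admit a direction of first-order descent. A point that admits none is \emph{directionally stationary}.

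Pang, Razaviyayn and Alvarado \cite{PRA} computed directional stationary points when $h$ is a finite maximum of smooth convex functions, by testing all nearly active pieces. Lu, Zhou and Sun \cite{LZS} added extrapolation and treated certain infinite suprema. Recent randomized methods are due to Feng and Yuan \cite{FY}, Greenstein and Hallak \cite{GH}, and Niu \cite{Niu}. Our subject is the scheme of Le Thi, Huynh and Pham Dinh \cite{LHP}, which requires no special form of $h$. Its analysis has two main results: a theorem on limit points \cite[Theorem 3.1]{LHP}, and a theorem on convergence of the whole sequence for finite maxima \cite[Theorem 3.3]{LHP}. The proof of the latter builds on \cite{AB,LHP18}.

\medskip
\noindent\textbf{Our contributions.} We reprove both results using only elementary convex analysis. No result of \cite{LHP} and no abstract convergence theorem is invoked.

\smallskip
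i) \emph{Limit points.} The supremum of all the linearizations used in a run touches $h$ and a vertical translate of $g$ at every limit point where $h$ is continuous. Criticality and directional stationarity are read off from this contact, and the bounded-gradient hypothesis of \cite{LHP} disappears. The idea of forming this supremum comes from the interpretation of classical DCA in \cite{PL,LP}.

\smallskip
ii) \emph{The whole sequence and its rate.} Subadditivity of $t\mapsto t^\theta$ moves the \L ojasiewicz estimate from the new iterate back to the current one. Convergence then follows from the monotonicity of one scalar sequence, in the manner of \L ojasiewicz's trapping argument and its discrete version by Absil, Mahony and Andrews \cite{AMA}. This removes the covering of the limit set used in \cite{LHP}, and also the recursion between consecutive step lengths used there and in the general theory \cite{AB,ABS,BST}. The \L ojasiewicz inequality is needed at only one limit point, and only for the pieces active there.

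\smallskip
iii) \emph{The role of the update rule.} As printed, \cite[Theorem 3.3]{LHP} allows arbitrary index sets, although the text before it specifies a rule called Update~1. We prove convergence for arbitrary index sets, and directional stationarity for a class of rules containing Update~1. An example shows that stationarity can fail if no rule is imposed.

\medskip
\noindent\textbf{Organization of the paper.} Section 2 fixes definitions and lists the facts we use. Section 3 treats the generic scheme, then finite maxima, and compares the proofs with earlier ones. Section 4 concludes. We do not revisit the updates for infinite families or the randomized variants of \cite{LHP}.

\section{Background on Convex Analysis and Stationarity}

Throughout, $(+\infty)-(+\infty)=+\infty$ and, as in \cite{LHP}, $\alpha>-\infty$. Hence $\dom g\subseteq\dom h$. We write $B(z,\varepsilon)$ for an open ball, $\partial$ for the convex subdifferential, and
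\[
\varphi'(z,d):=\lim_{t\downarrow0}\frac{\varphi(z+td)-\varphi(z)}{t}
\]
for the directional derivative. Continuity at a point includes finiteness there. For a convex $\varphi:\R^n\to\R$, the modulus $\rho(\varphi)$ is the largest $\rho\ge0$ such that $\varphi-\frac\rho2\|\cdot\|^2$ is convex. If $\varphi$ is also differentiable, then
\begin{equation}\label{grad}
\varphi(y)\ge\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac{\rho(\varphi)}2\|y-x\|^2 .
\end{equation}
A proper convex function that is finite near $z$ is continuous at $z$, and has a subgradient and finite directional derivatives there \cite[Theorems 10.1 and 23.4]{Roc}.

For a function $\varphi$ finite at $x$, the Fr\'echet subdifferential $\partial^F\varphi(x)$ consists of the vectors $w$ with $\varphi(y)\ge\varphi(x)+\langle w,y-x\rangle+o(\|y-x\|)$ as $y\to x$. It is empty outside $\dom\varphi$. Directly from this definition, if $\psi$ is differentiable at $x$, then
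\begin{equation}\label{sum}
v\in\partial g(x)\quad\Longrightarrow\quad v-\nabla\psi(x)\in\partial^F(g-\psi)(x).
\end{equation}
As in \cite{LHP}, $\varphi$ satisfies the \emph{\L ojasiewicz inequality} around $z\in\dom\varphi$, with exponent $\theta\in(0,1)$, if for some $\kappa>0$,
\begin{equation}\label{loj}
|\varphi(x)-\varphi(z)|^\theta\le\kappa\|w\|\qquad\text{for all $x$ near $z$ and all } w\in\partial^F\varphi(x).
\end{equation}

\medskip
\noindent\textbf{Criticality and directional stationarity.}
A point $z\in\dom g$ is \emph{critical} for $(P)$ if $\partial g(z)\cap\partial h(z)\ne\emptyset$. It is \emph{directionally stationary} if $f'(z,d)\ge0$ for all $d\in\R^n$. When $h$ is continuous at $z$, a sufficient condition for the latter is
\begin{equation}\label{dstat}
g(x)-g(z)\ge h'(z,x-z)\qquad\text{for all }x\in\R^n .
\end{equation}
Indeed, taking $x=z+td$, dividing by $t$ and letting $t\downarrow0$ gives $g'(z,d)\ge h'(z,d)$.

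\section{Convergence to directional stationary points of DC programs}

\subsection{The generic scheme and its limit points}

Classical DCA minimizes $g-\ell$ for one affine minorant $\ell$ of $h$ that is exact at the current iterate. The scheme of \cite{LHP} tries several affine minorants and keeps the best outcome.

\medskip
\noindent\rule{\linewidth}{1pt}\\
\textbf{Algorithm 1} (Le Thi, Huynh and Pham Dinh \cite{LHP})\\[-1ex]
\rule{\linewidth}{0.4pt}\\
Start from $x^0$ with $\partial h(x^0)\neq\emptyset$. For $k=0,1,\dots$:
\begin{enumerate}
\item Choose finitely many differentiable convex functions $h_i:\R^n\to\R$, $i\in I_k$, with $h_i\le h$ and $\max_{i\in I_k}h_i(x^k)=h(x^k)$. Put
\[
\ell_{k,i}(x):=h_i(x^k)+\langle\nabla h_i(x^k),x-x^k\rangle .
\]
\item For each $i\in I_k$, find a minimizer of $g-\ell_{k,i}$.
\item Let $i_k\in I_k$ give the smallest optimal value, and let $x^{k+1}$ be the minimizer found for $i_k$.
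\end{enumerate}
\noindent\rule{\linewidth}{1pt}
\medskip

We consider any infinite run, so the minimizers in Step 2 are assumed to exist. Then $g(x^k)$ and $h(x^k)$ are finite for $k\ge1$. Set
\[
f_i:=g-h_i,\qquad d_k:=\|x^{k+1}-x^k\|,\qquad \rho_k:=\min_{i\in I_k}\rho(h_i),
\]
\[
\ell_k:=\max_{i\in I_k}\ell_{k,i},\qquad H:=\sup_{k\ge0}\ell_k .
\]
By Step 1, $\ell_k\le H\le h$, and these three convex functions agree at $x^k$.

\begin{theorem}\label{T1}
Let $\{x^k\}$ be generated by Algorithm 1.
\begin{itemize}
\item[(a)] For all $k$, $f(x^{k+1})\le f(x^k)-\frac{\rho_k}2d_k^2$. Thus $f(x^k)$ is nonincreasing with a finite limit $f_\infty$, and $d_k\to0$ if $\inf_k\rho_k>0$.
\item[(b)] Every limit point $z$ at which $h$ is continuous is critical and satisfies $f(z)=f_\infty$.
\item[(c)] Such a point $z$ is directionally stationary if
\begin{equation}\label{cond}
H(x)\ge h(z)+h'(z,x-z)\qquad\text{for all }x\in\R^n .
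\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
The pair $(x^{k+1},i_k)$ minimizes $g(x)-\ell_{k,i}(x)$ over $\R^n\times I_k$. Together with $h_{i_k}\le h$ and \eqref{grad}, this gives
\begin{equation}\label{basic}
f(x^{k+1})\le f_{i_k}(x^{k+1})\le g(x)-\ell_k(x)-\frac{\rho_k}2d_k^2\qquad\text{for all }x\in\R^n .
\end{equation}
Taking $x=x^k$ proves (a), since $\alpha>-\infty$.

Inequality \eqref{basic} also gives $\ell_k\le g-f_\infty$ for every $k$. Therefore
\begin{equation}\label{below}
H\le h\qquad\text{and}\qquad H\le g-f_\infty .
\end{equation}
Let $z$ be as in (b). Since $\ell_0\le H\le h$, the convex function $H$ is finite near $z$, so it is continuous at $z$ and $\partial H(z)\neq\emptyset$. Pass to the limit in
\[
H(x^k)=h(x^k)=g(x^k)-f(x^k)
\]
along a subsequence tending to $z$. As $g$ is lower semicontinuous, $H(z)=h(z)\ge g(z)-f_\infty$. So both inequalities in \eqref{below} are equalities at $z$. Hence $f(z)=f_\infty$ and $\partial H(z)\subseteq\partial g(z)\cap\partial h(z)$, which proves (b).

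Finally, under \eqref{cond} we have $g(x)-g(z)\ge H(x)-H(z)\ge h'(z,x-z)$, which is \eqref{dstat}.
\end{proof}

\begin{remark}
Theorem \ref{T1} contains \cite[Theorem 3.1]{LHP}. Part (b) there assumes in addition that $\sup_k\max_{i\in I_k}\|\nabla h_i(x^k)\|<\infty$. Part (c) there assumes that for each $x$ some subsequence $x^{k_j}\to z$ satisfies
\[
\limsup_{j\to\infty}\ell_{k_j}(x)\ge h(z)+h'(z,x-z).
\]
This implies \eqref{cond}, because $H\ge\ell_k$ for all $k$.
\end{remark}

\subsection{The case of a finite maximum: convergence of the whole sequence}

Now let $h=\max\{h_1,\dots,h_m\}$, with each $h_i:\R^n\to\R$ differentiable and convex, and let Algorithm 1 use sets $I_k\subseteq\{1,\dots,m\}$. For $\delta>0$ write
\[
M(x):=\{i:\ h_i(x)=h(x)\},\qquad M_\delta(x):=\{i:\ h_i(x)\ge h(x)-\delta\}.
\]
Near a point $z$ only the indices in $M(z)$ can attain the maximum, so
\begin{equation}\label{max}
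h'(z,d)=\max_{i\in M(z)}\langle\nabla h_i(z),d\rangle .
\end{equation}
Two choices of $I_k$ are considered in \cite{LHP}. The first, taken from \cite{PRA}, is
\begin{equation}\label{U0}
I_k=M_\delta(x^k).
\end{equation}
The second is Update 1. It fixes an integer $k_0\ge0$, picks any $j_k\in M(x^k)$, and sets
\begin{equation}\label{U1}
I_0=\{j_0\},\qquad I_{k+1}=\{j_{k+1}\}\cup\Big(M_\delta(x^{k+1})\setminus\bigcup_{p=k-k_0}^{k}I_p\Big),
\end{equation}
where $I_p=\emptyset$ for $p<0$.

\begin{theorem}\label{T2}
Assume that the gradients $\nabla h_i$ are locally Lipschitz and that $\rho:=\min_i\rho(h_i)>0$. Let $z$ be a limit point of $\{x^k\}$ around which each $f_i$, $i\in M(z)$, satisfies the \L ojasiewicz inequality, with exponent $\theta_i$.
\begin{itemize}
\item[(a)] For any choice of the sets $I_k$ allowed by Step 1, the whole sequence converges to $z$.
\item[(b)] If each $i\in M(z)$ belongs to $I_k$ for infinitely many $k$, then $z$ is directionally stationary. This is the case under \eqref{U0} and under \eqref{U1}.
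\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\theta\in[\frac12,1)$ be the largest of $\frac12$ and the $\theta_i$. By Theorem \ref{T1}(b), after subtracting a constant from $g$ we have $f(z)=f_\infty=0$. For $k\ge1$ put $r_k:=f(x^k)$ and $s_k:=\sqrt{r_k-r_{k+1}}$. With $a:=\sqrt{2/\rho}$, inequality \eqref{basic} at $x=x^k$ gives
\begin{equation}\label{squeeze}
0\le r_{k+1}\le f_{i_k}(x^{k+1})\le r_k\qquad\text{and}\qquad d_k\le as_k .
\end{equation}
Each $f_i$ is lower semicontinuous, with $f_i(z)=0$ for $i\in M(z)$ and $f_i(z)>0$ otherwise. So there are $\varepsilon\in(0,1)$ and $\kappa,L>0$ such that, on $B(z,2\varepsilon)$, we have $f_i>\varepsilon$ for $i\notin M(z)$, each $f_i$ with $i\in M(z)$ satisfies \eqref{loj} with exponent $\theta_i$, and each $\nabla h_i$ is $L$-Lipschitz. Fix $K\ge1$ such that $r_k<\varepsilon$ and $d_k<\varepsilon$ for all $k\ge K$.

Suppose that $k\ge K$ and $\|x^k-z\|<\varepsilon$, and write $i=i_k$. Then $x^{k+1}\in B(z,2\varepsilon)$ and $f_i(x^{k+1})\le r_k<\varepsilon$, so $i\in M(z)$. Step 2 gives $\nabla h_i(x^k)\in\partial g(x^{k+1})$. By \eqref{squeeze}, \eqref{sum} and \eqref{loj},
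\[
r_{k+1}^\theta\le f_i(x^{k+1})^{\theta_i}\le\kappa\|\nabla h_i(x^k)-\nabla h_i(x^{k+1})\|\le\kappa La\,s_k .
\]
Since $t\mapsto t^\theta$ is subadditive, $s_k\le1$ and $2\theta\ge1$, it follows that
\begin{equation}\label{key}
r_k^\theta=(r_{k+1}+s_k^2)^\theta\le r_{k+1}^\theta+s_k^{2\theta}\le b\,s_k,\qquad b:=1+\kappa La .
\end{equation}
If $r_k>0$, concavity of $t\mapsto t^{1-\theta}$ and \eqref{key} give
$r_k^{1-\theta}-r_{k+1}^{1-\theta}\ge(1-\theta)r_k^{-\theta}s_k^2\ge(1-\theta)s_k/b$. Hence
\begin{equation}\label{step}
d_k\le C\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big),\qquad C:=\frac{ab}{1-\theta}.
\end{equation}
This also holds if $r_k=0$, since both sides then vanish.

Now set
\[
V_k:=\|x^k-z\|+Cr_k^{1-\theta}.
\]
By \eqref{step} and the triangle inequality, $V_{k+1}\le V_k$ whenever $k\ge K$ and $V_k<\varepsilon$. Also $\liminf_kV_k=0$, because $z$ is a limit point and $r_k\to0$. So $V_k$ is eventually nonincreasing and tends to $0$. Thus $x^k\to z$.

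\smallskip
(b) Let $i\in M(z)$. Letting $k\to\infty$ in $H(x)\ge\ell_{k,i}(x)$ through those $k$ with $i\in I_k$ gives $H(x)\ge h(z)+\langle\nabla h_i(z),x-z\rangle$. By \eqref{max}, condition \eqref{cond} holds, and Theorem \ref{T1}(c) applies.

Finally, each $i\in M(z)$ lies in $M_\delta(x^k)$ for all large $k$, which settles \eqref{U0}. Under \eqref{U1}, if $i$ belonged to $I_k$ for only finitely many $k$, the rule would put it in $I_{k+1}$ for all large $k$, a contradiction.
\end{proof}

Estimates \eqref{key} and \eqref{step} also yield the rates of \cite[Theorem 3.4]{LHP}.

\begin{theorem}\label{T3}
Under the hypotheses of Theorem \ref{T2}, let $\theta$ be the largest of $\frac12$ and the $\theta_i$, $i\in M(z)$. Then $\sum_kd_k<\infty$, and
\begin{itemize}
\item if $\theta=\frac12$, then $\|x^k-z\|=O(q^k)$ for some $q\in(0,1)$;
\item if $\theta>\frac12$, then $\|x^k-z\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.
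\end{itemize}
\end{theorem}

\begin{proof}
As $x^k\to z$, both \eqref{key} and \eqref{step} hold for all large $k$. For such $k$,
\[
\|x^k-z\|\le\sum_{j\ge k}d_j\le Cr_k^{1-\theta}\qquad\text{and}\qquad r_k-r_{k+1}\ge b^{-2}r_k^{2\theta}.
\]
If some $r_k$ vanishes, the sequence is eventually constant, so assume that none does. For $\theta=\frac12$ we get $r_{k+1}\le(1-b^{-2})r_k$, and $q=\sqrt{1-b^{-2}}$ works. For $\theta>\frac12$, convexity of $t\mapsto t^{1-2\theta}$ gives
\[
r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge(2\theta-1)b^{-2}.
\]
Summing yields $r_k=O(k^{-1/(2\theta-1)})$, and the rate follows.
\end{proof}

\begin{remark}
In \cite[Theorem 3.3]{LHP} the sequence is bounded and all the $f_i$ satisfy the \L ojasiewicz inequality around all its limit points. These hypotheses imply those of Theorem \ref{T2}. We therefore recover the convergence assertion as printed. We recover the stationarity assertion under Update 1, for which that theorem is announced, and also under \eqref{U0} or \eqref{cond}.

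Some condition on the sets $I_k$ is necessary, as a variant of an example in \cite{PRA} shows. On $\R$ take
\[
g(t)=t^2,\qquad h_1(t)=\tfrac12t^2,\qquad h_2(t)=\tfrac12t^2+t .
\]
Starting from $x^0=-1$ with $I_k=M(x^k)=\{1\}$, Algorithm 1 gives $x^k=-2^{-k}\to0$. Here $\alpha=-\frac12$ and $\rho=1$. Both pieces satisfy \eqref{loj} around $0$ with exponent $\frac12$, since $f_1(t)=\frac12t^2$ and $\nabla f_2(0)\neq0$. Yet $f'(0,1)=-1$.
\end{remark}

\begin{remark}
We compare the proof of Theorem \ref{T2} with the closest earlier arguments.
\begin{itemize}
\item[3.1.] The proof in \cite{LHP} covers the limit set by finitely many balls, makes the constants uniform, and shows by a chain of subproblem comparisons that $i_k$ is active at a nearby center. Here one ball suffices, and activity is read off from \eqref{squeeze}. Discarding inactive pieces by semicontinuity is a familiar device; compare the treatment of finite minima by Li and Pong \cite{LiP}.

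\item[3.2.] The abstract theorem of Attouch, Bolte and Svaiter \cite{ABS} also works at a single limit point. It does not apply directly to $f$, because Step 2 supplies a subgradient of $f_{i_k}$, which need not be a subgradient of $f$. Liu, Pong and Takeda \cite{LPT} overcome this obstacle for a related method by imposing a Kurdyka--\L ojasiewicz hypothesis on a potential with additional variables. We need no such lifting.

\item[3.3.] The arguments of \cite{AB,ABS,BST,LHP} use the subgradient from the preceding iteration. They arrive at a recursion of the form
\[
d_k\le\lambda d_{k-1}+C\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big),\qquad 0<\lambda<1,
\]
which is summed, either after making the inequality uniform on the limit set or within an induction that keeps the iterates near one point. The one-step estimate of \cite{AMA} avoids the term $d_{k-1}$, but assumes a descent condition involving the gradient at the current iterate, which is unavailable here. The single line \eqref{key} replaces that assumption. It also bounds $r_{k+1}$ explicitly in terms of $r_k$, so the sublinear rate needs no case distinction on the ratio of consecutive terms, unlike the argument in \cite{AB}.
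\end{itemize}
\end{remark}

\section{Conclusion}

Both main convergence theorems of \cite{LHP} follow from inequality \eqref{basic}. Taking the supremum over the iterations produces a convex minorant whose contact with the two DC components gives stationarity. Evaluating \eqref{basic} at the current iterate and applying the \L ojasiewicz inequality produces an eventually monotone scalar sequence, which gives convergence, and the same estimates give the rate. For finite maxima, the update rule is needed only to pass from criticality of the limit to directional stationarity.

\begin{thebibliography}{99}\small

\bibitem{AMA} P.-A. Absil, R. Mahony and B. Andrews, \emph{Convergence of the iterates of descent methods for analytic cost functions}, SIAM J. Optim., 16 (2005), pp. 531--547.

\bibitem{AB} H. Attouch and J. Bolte, \emph{On the convergence of the proximal algorithm for nonsmooth functions involving analytic features}, Math. Program., 116 (2009), pp. 5--16.

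\bibitem{ABS} H. Attouch, J. Bolte and B. F. Svaiter, \emph{Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods}, Math. Program., 137 (2013), pp. 91--129.

\bibitem{BST} J. Bolte, S. Sabach and M. Teboulle, \emph{Proximal alternating linearized minimization for nonconvex and nonsmooth problems}, Math. Program., 146 (2014), pp. 459--494.

\bibitem{FY} Z. Feng and Y. Yuan, \emph{A perturbed DCA for computing d-stationary points of nonsmooth DC programs}, arXiv:2601.02084, 2026.

\bibitem{GH} D. Greenstein and N. Hallak, \emph{Achieving directional-stationarity from a single random direction step}, arXiv:2605.22045, 2026.

\bibitem{LHP18} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, \emph{Convergence analysis of difference-of-convex algorithm with subanalytic data}, J. Optim. Theory Appl., 179 (2018), pp. 103--126.

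\bibitem{LHP} H. A. Le Thi, V. N. Huynh and T. Pham Dinh, \emph{A unified approach for finding directional stationary points of DC programs}, arXiv:2605.15838, 2026.

\bibitem{LP} H. A. Le Thi and T. Pham Dinh, \emph{The DC (difference of convex functions) programming and DCA revisited with DC models of real world nonconvex optimization problems}, Ann. Oper. Res., 133 (2005), pp. 23--46.

\bibitem{LiP} G. Li and T. K. Pong, \emph{Calculus of the exponent of Kurdyka--\L ojasiewicz inequality and its applications to linear convergence of first-order methods}, Found. Comput. Math., 18 (2018), pp. 1199--1232.

\bibitem{LPT} T. Liu, T. K. Pong and A. Takeda, \emph{A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection}, Comput. Optim. Appl., 73 (2019), pp. 69--100.

\bibitem{LZS} Z. Lu, Z. Zhou and Z. Sun, \emph{Enhanced proximal DC algorithms with extrapolation for a class of structured nonsmooth DC minimization}, Math. Program., 176 (2019), pp. 369--401.

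\bibitem{Niu} Y.-S. Niu, \emph{RA-DCA: A randomized active-set DCA for directional stationarity in max-structured DC programs}, arXiv:2605.23550, 2026.

\bibitem{PRA} J.-S. Pang, M. Razaviyayn and A. Alvarado, \emph{Computing B-stationary points of nonsmooth DC programs}, Math. Oper. Res., 42 (2017), pp. 95--118.

\bibitem{PL} T. Pham Dinh and H. A. Le Thi, \emph{Convex analysis approach to d.c. programming: theory, algorithms and applications}, Acta Math. Vietnam., 22 (1997), pp. 289--355.

\bibitem{Roc} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\end{thebibliography}
\end{document}
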